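# Honest Adaptive Confidence Bounds for Rényi Divergence: Exact Rates and a Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An exponential inequality for a divergence estimator yields a confidence interval only after the smoothness of the densities has been specified. We determine what is lost when it is specified too low. For densities on $[0,1]^d$ with known positive upper and lower bounds, we require coverage over a known Hölder ball of exponent $\beta_0>0$ and measure accuracy over a ball of exponent $\beta\ge\beta_0$. We find the best accuracy of each endpoint, up to constant factors, for every Rényi order $\alpha>0$, all $\beta_0,\beta,d$, and all error probabilities between $e^{-n}$ and $1/16$.

The upper endpoint gains nothing from the extra smoothness. At a fixed confidence level, the lower endpoint attains the known-$\beta$ rate for every $\beta$ if and only if $\beta_0\ge(7-4\sqrt3)d/2\approx0.036\,d$. Below this threshold a further rate appears, and for $\alpha>2$ there is one more. A single procedure attains all the lower-endpoint rates without knowing $\beta$, up to a factor $\sqrt{\log\log n}$.

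## 1 Introduction

In many machine learning tasks an estimated divergence is compared with a threshold. This is how edges are selected in nonparametric graphical models (Liu et al., 2012) and how privacy guarantees are audited (Kutta et al., 2022; Sreekumar and Kato, 2025). Such decisions need a finite sample confidence bound, most often a lower bound.

Singh and Póczos (2014a) gave an exponential inequality that supplies one for Rényi-$\alpha$ divergence. Consider $\beta$-Hölder densities that are bounded away from zero and flat at the boundary. With probability $1-\delta$, their estimator has error $O\big(n^{-\beta/(\beta+d)}+\sqrt{\log(1/\delta)/n}\big)$. To use this inequality one must commit to a value of $\beta$. A cautious analyst will choose a small value $\beta_0$, and the interval is then wide however smooth the densities really are.

For linear functionals such as the value of a density at a point, this loss cannot be avoided (Low, 1997). For the quadratic functional $\int p^2$, the lower endpoint escapes it, because a projection can only decrease the $L^2$ norm. Divergences are convex but not quadratic, and we show that they behave like neither example.

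**Our main contribution** is the exact rate of both endpoints of a confidence interval that is valid under smoothness $\beta_0$ and evaluated under smoothness $\beta$, for densities bounded above and away from zero. The lower endpoint is governed by up to four rates. They are set by the numbers of single observations, and of pairs, triples and quadruples of observations, that fall in a small cell. The last two rates depend on both $\beta_0$ and $\beta$, and they produce the threshold in the abstract. For example, assuming only Lipschitz densities costs the lower endpoint nothing in rate, for any true smoothness, exactly when $d\le27$.

### Organization

Section 2 reviews earlier work, and Section 3 states the problem and assumptions. The confidence bound is constructed in Section 4. Section 5 states the theorems and Section 6 proves them. Section 7 illustrates the rates numerically, and Section 8 concludes.

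## 2 Related Work

Our starting point is Singh and Póczos (2014a), who built on Liu et al. (2012); see also Singh and Póczos (2014b). We use their bounded differences argument for our pilot estimator. Our results differ from theirs in three respects:

1. Their accuracy depends on the assumed smoothness. The accuracy of our lower endpoint improves with the true smoothness.
2. We impose no boundary condition. For $\beta_0=\beta$, we replace $n^{-\beta/(\beta+d)}$ by $(\sqrt{\log(1/\delta)}/n)^{4\beta/(4\beta+d)}$.
3. We prove matching impossibility results at every confidence level considered.

For known smoothness and fixed $\delta$, the rate $n^{-1/2}+n^{-4\beta/(4\beta+d)}$ is classical for smooth integral functionals (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996), and we do not claim it as new. Krishnamurthy et al. (2014) and Berrett and Samworth (2023) treat divergences. Our multiresolution truncation of a cubic term follows Kerkyacharian and Picard (1996) and Robins et al. (2008). Their truncation errors are bounded using the true smoothness, which is not available for a coverage guarantee. We instead dominate these errors by quantities that can be estimated.

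Requiring coverage on a large class and accuracy on a smaller one is the framework of Low (1997), Cai and Low (2004), and Robins and van der Vaart (2006). The asymmetry between upper and lower bounds on functionals of a density goes back to Donoho (1988). Kania et al. (2025) study the related problem of tolerant testing.

Variational representations (Nguyen et al., 2010) give lower bounds whose validity needs no smoothness. Sreekumar and Kato (2025) and Kim et al. (2026) prove deviation inequalities for estimators of this type. With a critic fitted on separate data, such a bound falls short by the squared error of a density ratio estimate, whose minimax order is $n^{-2\beta/(2\beta+d)}$. Our lower endpoint is polynomially more accurate for every $\beta<d/2$ and every $\beta_0>0$.

Our impossibility proofs use moment matching, as in Lepski et al. (1999). To our knowledge, the two rates that involve both $\beta_0$ and $\beta$, and the resulting threshold, are new.

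## 3 Problem and Assumptions

### 3.1 Notation

Let $\mathcal X=[0,1]^d$. Unmarked integrals and norms are over $\mathcal X$. Positive constants $c,C$, and those implied by $\asymp$, may depend on the dimension, the divergence and the density classes, but not on $n$ or $\delta$. Put
$$t=\log(1/\delta),\qquad b=\beta/d,\qquad b_0=\beta_0/d,\qquad s_j=2b+(j-2)b_0 .$$
We always assume $e^{-n}\le\delta\le1/16$. Define
$$\psi_1=\sqrt{t/n},\qquad \psi_j=\Big(\frac{t}{n^j}\Big)^{s_j/(2s_j+j-1)}\quad(j=2,3,4).$$
With $K_j=(n^j/t)^{1/(2s_j+j-1)}$, we have
$$\psi_j=K_j^{-s_j}=\psi_1\,(K_j/n)^{(j-1)/2}.\tag{1}$$
In particular, $\psi_j\le\psi_1$ when $b\ge1/4$.

### 3.2 Problem

We observe independent i.i.d. samples of size $n$ from densities $p$ and $q$ on $\mathcal X$. The target $D$ is either an $f$-divergence $D_f=\int qf(p/q)$ or the Rényi divergence
$$D_\alpha=\frac1{\alpha-1}\log\int p^\alpha q^{1-\alpha},\qquad\alpha>0,$$
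where $D_1$ means the Kullback–Leibler divergence.

Let $\mathcal P_\beta\subseteq\mathcal P_0$ be the classes of pairs defined below. A possibly randomized statistic $\underline D$ is an *honest lower bound* if $\mathbb P(\underline D>D)\le\delta$ for every pair in $\mathcal P_0$. Let $\varepsilon^-$ be the infimum of all $x$ for which some honest lower bound satisfies
$$\sup_{\mathcal P_\beta}\mathbb P(\underline D<D-x)\le\delta .$$
Honest upper bounds $\overline D$, and their best accuracy $\varepsilon^+$, are defined symmetrically.

### 3.3 Assumptions

**Density Assumptions:** Fix $0<\kappa_1<1<\kappa_2$, and let $\ell$ be the greatest integer less than $\beta$. The class $\Sigma_\kappa(\beta,L)$ consists of the densities with values in $[\kappa_1,\kappa_2]$ whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. By the standard interpolation inequality, all derivatives of order at most $\ell$ are then uniformly bounded.

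For $0<\beta_0\le\beta$ and $L_0,L>0$, put
$$\mathcal P_0=\Sigma_\kappa(\beta_0,L_0)^2,\qquad\mathcal P_\beta=\mathcal P_0\cap\Sigma_\kappa(\beta,L)^2 .$$
The parameters of $\mathcal P_0$ are known.

**Divergence Assumptions:** We assume $f\in C^\infty(0,\infty)$, $f(1)=0$ and $f''>0$. We also assume one of the following, which defines an integer $J$:

- $J=3$: the function $(f'')^{-1/3}$ is concave on $(0,\infty)$.
- $J=4$: the function $(f'')^{-1/3}$ has a positive second derivative at $1$.

The first condition is equivalent to convexity of $f$ on $2\times2$ positive definite matrices (Hansen and Tomiyama, 2007, Theorem 2.3), although we do not use this fact.

For Rényi divergence, take $f''(r)=r^{\alpha-2}$ and $f(1)=f'(1)=0$. Then **$J=3$ for $0<\alpha\le2$ and $J=4$ for $\alpha>2$**. We have $D_1=D_f$, and for $\alpha\ne1$,
$$D_\alpha=(\alpha-1)^{-1}\log\{1+\alpha(\alpha-1)D_f\}.$$
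This map is increasing and bi-Lipschitz on the interval $[0,\sup_{\mathcal P_0}D_f]$. Clipping a bound to that interval harms neither its honesty nor its accuracy. It therefore suffices to treat $D=D_f$.

## 4 Estimator

We construct a polynomial in $(p,q)$ that lies below $D_f$ on all of $\mathcal P_0$ and is close to $D_f$ on $\mathcal P_\beta$. We then estimate this polynomial.

By (1), we may replace $b_0$ and $b$ by their minima with $1/4$. We do so here and in Sections 6.1–6.4. Put
$$\varepsilon=\psi_1+\dots+\psi_J .$$
If $\varepsilon>1$ or $t>n/24$, we return $\underline D=0$. The constants $A_1,A_2,A_3$ below are fixed in the proofs and depend only on $f$ and $\mathcal P_0$.

**Pilot.** Let $k_*$ be the largest power of $2^d$ not exceeding $n^{1/(1+2b)}$, and divide $\mathcal X$ into $k_*$ equal cubes. Let $\tilde p$ be the projection density estimator on piecewise polynomials of degree at most $d$, computed from the first $\lfloor n/2\rfloor$ observations. On each cube, let $\hat p$ be the $L^2$-nearest polynomial to $\tilde p$ that has degree at most $d$ and values in $[\kappa_1/2,2\kappa_2]$. Define $\hat q$ in the same way, and put
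$$\hat r=\hat p/\hat q,\qquad a_i=f^{(i)}(\hat r)/i!,$$
$$\xi=\frac{p-\hat rq}{\hat q},\qquad \mu=a_3\hat q\,\xi-a_2(q-\hat q).$$
The unknown functions $\xi$ and $\mu$ are affine in $(p,q)$, with known coefficients.

**Resolutions.** Let $k_0$ be the least power of $2^d$ that is at least $n$. Level $l\ge0$ is the partition of $\mathcal X$ into $k_l=2^{dl}k_0$ equal cubes, called cells. Let $\pi_l$ and $\Pi_l$ be the $L^2$ projections onto level-$l$ piecewise polynomials of degree at most $d$ and at most $2d$, respectively.

Let $l_j$ be the least level $l$ with $k_l^{-s_j}\le\varepsilon$, so that $l_4\le l_3\le l_2$. Put
$$\xi_l=\Pi_l\xi,\qquad g=\xi_{l_2},\qquad E_l=\|g-\pi_l\xi\|_2^2\quad(l\le l_2).$$
For $l_3<l\le l_2$, with $\gamma=1+2b_0$, define
$$z_l=k_l/k_{l_3},\qquad\sigma(l)=\max\{0,\;l_3-\lceil\gamma(l-l_3)\rceil\}.$$
Thus finer levels $l$ are paired with coarser levels $\sigma(l)$.

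**Polynomial.** In the following, sums run over $l_3<l\le l_2$ and $\sigma=\sigma(l)$:
$$T_1=\int\{a_1p+(a_0-a_1\hat r)q\},\qquad T_2=\int a_2\hat q\,(2g\xi-g^2),$$
$$T_3=\int\xi_{l_3}^2\mu+\sum_l\Big[\int(\xi_l^2-\xi_{l-1}^2)\,\pi_\sigma\mu+2\int(\xi_l-\xi_{l-1})(\pi_\sigma\xi)(\mu-\pi_\sigma\mu)\Big],$$
$$R_3=A_1\varepsilon\sum_l z_l^{-b_0/2}\big(k_{l-1}^{2b}E_{l-1}+k_\sigma^{2b}E_\sigma\big).$$
If $J=3$, let $R_4=0$. If $J=4$, let
$$R_4=A_2\Big(\int(\pi_{l_4}\xi)^4+k_{l_4}^{-2b_0}E_{l_4}\Big).$$
Our polynomial is $\Lambda=T_1+T_2+T_3-R_3-R_4$.

**Confidence bound.** Write $\nu(x,1)=p(x)$ and $\nu(x,2)=q(x)$. Every term of $\Lambda$ splits over the level-$0$ cells $I$, so
$$\Lambda=\frac1{k_0}\sum_I\Lambda_I,\qquad\Lambda_I=\sum_{i=1}^4\int h_{I,i}(u_1,\dots,u_i)\,\nu(u_1)\cdots\nu(u_i)\,du .\tag{2}$$
Each $u_a$ ranges over $I\times\{1,2\}$, equipped with normalized Lebesgue measure times counting measure. The kernels $h_{I,i}$ are known given the pilot.

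Draw two independent Poisson numbers with mean $n/4$, and take that many unused observations from the respective samples. If either number exceeds $n/2$, set $\widehat\Lambda=0$. Otherwise, let $N_I$ be the number of selected observations in $I$, and put
$$Z_I=\sum_{i=1}^4\Big(\frac{4k_0}{n}\Big)^i\sum_{\ne}h_{I,i},\qquad\widehat\Lambda=\frac1{k_0}\sum_IZ_I\mathbf 1\{N_I\le\varepsilon^{-1/4}\}.$$
The inner sum is over ordered $i$-tuples of distinct selected observations in $I$, each marked by its sample. Finally,
$$\underline D=\widehat\Lambda-A_3\varepsilon .$$

## 5 Main Result

All statements below are under the assumptions of Section 3.3, with $e^{-n}\le\delta\le1/16$. They hold for $D_f$ and for $D_\alpha$.

**Theorem 1.** *For all $d\ge1$ and $0<\beta_0\le\beta$,*
$$\varepsilon^-\asymp\psi_1+\dots+\psi_J,\qquad\qquad\varepsilon^+\asymp\sqrt{\frac tn}+\Big(\frac{\sqrt t}{n}\Big)^{4\beta_0/(4\beta_0+d)}.$$
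*The bound $\underline D$ is honest, and on $\mathcal P_\beta$ it satisfies*
$$\mathbb P\big(D-C\varepsilon\le\underline D\le D\big)\ge1-\delta .$$
*Conversely, every honest lower or upper bound misses $D$ by at least a constant times the corresponding rate, with probability at least $1/2$, at some pair in $\mathcal P_\beta$.*

At a fixed confidence level, the four rates are
$$n^{-1/2},\qquad n^{-\frac{4\beta}{4\beta+d}},\qquad n^{-\frac{3(2\beta+\beta_0)}{2(2\beta+\beta_0+d)}},\qquad n^{-\frac{8(\beta+\beta_0)}{4(\beta+\beta_0)+3d}} .$$

The last two have a simple interpretation. A smooth pair can oscillate with amplitude $k^{-b}$ on each of $k$ cells. A rough pair can imitate it by putting the same variance into a few cells, with amplitude $k^{-b_0}$. If the two agree in their first $j-1$ moments, their divergences can differ by $k^{-s_j}$. Only cells containing at least $j$ observations can tell them apart.

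**Corollary 2.** *Let $b_*=(7-4\sqrt3)/2$.*

1. *If $\beta_0\ge b_*d$, then $\varepsilon^-\asymp\psi_1+\psi_2$ for every $\beta\ge\beta_0$. This is the rate obtained when coverage is required only under smoothness $\beta$.*
2. *If $\beta_0<b_*d$ and $\delta$ is fixed, then $\varepsilon^-$ exceeds $\psi_1+\psi_2$ by a positive power of $n$ exactly when*
$$|8b-1+2b_0|<\sqrt{1-28b_0+4b_0^2}.$$
3. *If $\delta$ is fixed, $\beta<d/4$ and $\beta_0$ is small enough, then $\varepsilon^-$ is larger by a positive power of $n$ for $\alpha>2$ than for $\alpha\le2$.*

The construction in Section 4 uses $\beta$, but this can be avoided.

**Theorem 3.** *There is an honest lower bound, depending on neither $\beta$ nor $L$, with the following property. On every $\mathcal P_\beta$, with probability at least $1-\delta$, it falls short of $D$ by at most $C(\psi_1+\dots+\psi_J)$, evaluated with $t+\log(1+\log n)$ in place of $t$.*

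An iterated logarithm is known to be unavoidable in adaptive testing (Spokoiny, 1996). We do not prove that it is needed here.

**Corollary 4.** *Suppose one sample is drawn from $p$, with the classes above imposed on $p$. The rates of Theorem 1, with $J=3$, hold for the negative Shannon entropy of $p$. They also hold for the mutual information between two complementary, nonempty blocks of coordinates.*

## 6 Proof of Main Result

### 6.1 Lemmas

In Sections 6.1–6.3 we have $\varepsilon\le1$ and $t\le n/24$, and all constants are uniform over $b\in[b_0,1/4]$.

The kernels of $\pi_l$ and $\Pi_l$ are bounded by $Ck_l$ and vanish unless both arguments lie in the same level-$l$ cell. These projections are therefore uniformly bounded on $L^4$ and $L^\infty$. The functions $\hat r,1/\hat r,a_i,1/a_2,\xi,\mu,g$ are bounded on $\mathcal P_0$, whatever the value of the pilot.

**Pilot Bound:** *On $\mathcal P_\beta$, with probability at least $1-\delta^2$,*
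$$\Delta:=\|\hat p-p\|_4^4+\|\hat q-q\|_4^4\le C(\psi_1+\psi_2).\tag{3}$$

*Proof:* Since $\Delta$ is bounded, we may assume $n$ is large. Let $\bar p=\mathbb E\tilde p$. Taylor's theorem gives $\|\bar p-p\|_\infty\le Ck_*^{-b}$, so $\bar p$ takes values in $[\kappa_1/2,2\kappa_2]$.

On each cube, the nearest point map is an $L^2$ contraction, and all normalized $L^r$ norms on polynomials of bounded degree are equivalent. Hence $\|\hat p-\bar p\|_4\le C\|\tilde p-\bar p\|_4$. Each value $\tilde p(x)$ is an average of i.i.d. variables that are bounded by $Ck_*$ and have variance at most $Ck_*$. It follows that
$$\mathbb E\Delta\le C\{k_*^{-4b}+(k_*/n)^2\}\le Cn^{-4b/(1+2b)}\le C\psi_2 .$$
Replacing one observation changes $\tilde p$ or $\tilde q$ by at most $C/n$ in $L^1$. By the same contraction property, it changes $\Delta$ by at most $C/n$. McDiarmid's inequality (McDiarmid, 1989) now gives (3). ∎

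**Approximation Bound:** *For every value of the pilot and every $l\ge0$,*
$$\|\xi-\pi_l\xi\|_\infty+\|\mu-\pi_l\mu\|_\infty\le\begin{cases}Ck_l^{-b_0}&\text{on }\mathcal P_0,\\ Ck_l^{-b}&\text{on }\mathcal P_\beta.\end{cases}\tag{4}$$
*The first constant depends only on $f$ and $\mathcal P_0$.*

*Proof:* Both $\xi$ and $\mu$ are sums of terms $v\phi$, where $\phi\in\{p,q,1\}$ and $v$ is a fixed smooth function of $(\hat p,\hat q)$. On a pilot cube, the derivatives of $v$ of order $i\le d+1$ are $O(k_*^{i/d})$.

On a level-$l$ cell, $\phi$ is within $Ck_l^{-b_0}$, or $Ck_l^{-b}$ respectively, of a Taylor polynomial $\phi_0$ with bounded derivatives. By Taylor's theorem, $v\phi_0$ is within $C(k_*/k_l)^{(d+1)/d}$ of a polynomial of degree at most $d$. Since $k_l\ge n$,
$$k_*/k_l\le k_l^{-2b/(1+2b)}\le k_l^{-b}.$$
The claim follows because $\pi_l$ reproduces such polynomials and is bounded on $L^\infty$. ∎

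**Pointwise Minorant:** *Let $r,r_0$ range over a compact subset of $(0,\infty)$, and let $g$ range over a bounded subset of $\mathbb R$. Put $y=r-r_0$, $a_i=f^{(i)}(r_0)/i!$, and*
$$B=f(r)-a_0-a_1y,\qquad H=a_2(2gy-g^2)+a_3g^2y .$$
*There are constants $A,C$, with $A=0$ if $J=3$, such that*
$$-Ag^4\le B-H\le C\{y^4+(g-y)^2\}.\tag{5}$$

*Proof:* Put $e=g-y$. Taylor's theorem gives
$$B-H=a_2e^2-a_3ye(2y+e)+O(y^4),$$
which implies the upper bound.

Using $2y+e=g+y$ and $y^4\le8(g^4+e^4)$, the same expansion gives
$$B-H\ge\tfrac12a_2e^2-C(e^4+g^4).$$
This proves the lower bound when $|e|\le e_0$, for a small constant $e_0$. Suppose next that $|e|>e_0$ and $|g|\le\eta\le e_0/2$. Then $B\ge cy^2\ge ce_0^2/4$ and $H\le C\eta$, so $B\ge H$ if $\eta$ is small. Finally, if $|g|>\eta$, the lower bound holds for large $A$ because $B-H$ is bounded.

Now suppose $J=3$, and put $\zeta=-a_3/a_2$. The concave function $(f'')^{-1/3}$ lies below its tangent at $r_0$. Hence, for all $r>0$,
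$$1+\zeta y>0\qquad\text{and}\qquad f''(r)\ge2a_2(1+\zeta y)^{-3}.$$
The last expression is the second derivative of $a_2y^2/(1+\zeta y)$. Integrating twice from $r_0$ gives
$$B\ge\frac{a_2y^2}{1+\zeta y}\ge a_2\{2gy-g^2(1+\zeta y)\}=H .\qquad∎$$

### 6.2 Bias Bound

**Bias Lemma:** *For suitable $A_1,A_2$ and every value of the pilot,*
$$\Lambda\le D_f\ \text{ on }\mathcal P_0,\qquad\qquad D_f-\Lambda\le C(\varepsilon+\Delta)\ \text{ on }\mathcal P_\beta.\tag{6}$$

*Proof:* Apply (5) with $r=p/q$, $r_0=\hat r$ and $g=\xi_{l_2}$. Multiply by $q$ and integrate. Since $qy=\hat q\xi$, we obtain
$$-A\kappa_2\int g^4\;\le\;D_f-T_1-T_2-\int g^2\mu\;\le\;C\int\{y^4+(g-y)^2\}.\tag{7}$$

*The cubic term.* We show that, on $\mathcal P_0$,
$$\Big|\int g^2\mu-T_3\Big|\le R_3 .\tag{8}$$
Put $e_l=\xi_l-\xi_{l-1}$. Telescoping $g^2$ shows that $\int g^2\mu-T_3=\sum_lW_l$, where
$$W_l=\int\{e_l^2+2e_l(\xi_{l-1}-\pi_\sigma\xi)\}(\mu-\pi_\sigma\mu).$$
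Decompose $\xi_{l-1}-\pi_\sigma\xi=U+V$, with
$$U=\xi_{l-1}-\pi_{l-1}\xi,\qquad V=\pi_{l-1}\xi-\pi_\sigma\xi .$$
The projection spaces are nested and $\sigma\le l-1$. Pythagoras' theorem therefore gives
$$\|e_l\|_2^2\le E_{l-1},\qquad\|U\|_2^2\le E_{l-1},\qquad\|V\|_2^2\le E_\sigma .$$

The product $V\cdot(\pi_{l-1}\mu-\pi_\sigma\mu)$ is a piecewise polynomial of degree at most $2d$ at level $l-1$, so it is orthogonal to $e_l$. This is why we use two degrees. In the term of $W_l$ containing $V$, we may thus replace $\mu-\pi_\sigma\mu$ by $\mu-\pi_{l-1}\mu$. By (4) and the Cauchy–Schwarz inequality,
$$|W_l|\le C\big(k_\sigma^{-b_0}E_{l-1}+k_l^{-b_0}\sqrt{E_{l-1}E_\sigma}\big).\tag{9}$$

We have $k_\sigma\ge2^{-d}k_{l_3}z_l^{-\gamma}$ and $k_{l_3}^{-s_3}\le\varepsilon$. Since $b_0\le b\le1/4$,
$$k_\sigma^{-b_0}k_l^{-2b}\le C\varepsilon z_l^{\gamma b_0-2b}\le C\varepsilon z_l^{-b_0/2},$$
$$k_l^{-b_0-b}k_\sigma^{-b}\le C\varepsilon z_l^{-b_0+2b_0b}\le C\varepsilon z_l^{-b_0/2}.$$
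Substituting these into (9) and using the arithmetic–geometric mean inequality gives
$$|W_l|\le C\varepsilon z_l^{-b_0/2}\big(k_{l-1}^{2b}E_{l-1}+k_\sigma^{2b}E_\sigma\big).$$
This proves (8) for large $A_1$. Only the smoothness $\beta_0$ has been used.

*The quartic term.* Since $g-\pi_{l_4}\xi=\Pi_{l_2}(\xi-\pi_{l_4}\xi)$, (4) gives $\|g-\pi_{l_4}\xi\|_\infty\le Ck_{l_4}^{-b_0}$ on $\mathcal P_0$. Hence
$$\int g^4\le8\int(\pi_{l_4}\xi)^4+Ck_{l_4}^{-2b_0}E_{l_4}.$$
So $A\kappa_2\int g^4\le R_4$ for large $A_2$. When $J=3$, both sides vanish. Together with (7) and (8), this proves $\Lambda\le D_f$ on $\mathcal P_0$.

*Tightness.* On $\mathcal P_\beta$, (4) gives $E_l\le Ck_l^{-2b}$ and $\|g-\xi\|_2^2\le Ck_{l_2}^{-2b}\le C\varepsilon$. Also,
$$|y|+|\xi|\le C(|p-\hat p|+|q-\hat q|),\qquad\xi-y=y(q-\hat q)/\hat q .$$
The right side of (7) is therefore at most $C(\varepsilon+\Delta)$. Summing a geometric series gives $R_3\le C\varepsilon$, and
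$$R_4\le C(\Delta+k_{l_4}^{-s_4})\le C(\Delta+\varepsilon).$$
With (8), these bounds prove the second part of (6). ∎

### 6.3 Variance Bound

**Concentration Lemma:** *For suitable $A_3$, conditionally on any value of the pilot, and for every pair in $\mathcal P_0$,*
$$\mathbb P\big(|\widehat\Lambda-\Lambda|>A_3\varepsilon\big)\le4\delta^2.\tag{10}$$

*Proof:* Put $M=n\varepsilon^2/t\ge1$ and $x_l=k_l/k_0$. For $2\le j\le J$, either $l_j=0$ or $k_{l_j}\le2^d\varepsilon^{-1/s_j}\le2^dK_j$. In both cases, (1) gives
$$x_{l_j}^{\,j-1}\le CM.\tag{11}$$

*Size of the kernels.* Say that a functional of the form (2) has *size* $m$ if all its kernels satisfy $\|h\|_\infty\le m$ and $\|h\|_2^2\le m$. We claim that $\Lambda$ has size $CM$.

Consider the integral of a bounded known weight times a product of $i\le4$ projections of $\xi$ or $\mu$, at levels $m_1\le\dots\le m_i$. After rescaling $I$ to the unit cube, its kernel is bounded by
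$$Cx_{m_1}\cdots x_{m_{i-1}} .$$
The kernel vanishes unless, for each $a<i$, argument $a$ lies in the level-$m_a$ cell containing argument $i$. This set has measure at most $C/(x_{m_1}\cdots x_{m_{i-1}})$. The functional therefore has size $Cx_{m_1}\cdots x_{m_{i-1}}$.

The same holds if the last factor is not projected. The known additive term in $\mu$ only integrates out one argument, which preserves both bounds up to a constant.

By (11), the functionals $T_1$, $T_2$, $E_l$, $\int\xi_{l_3}^2\mu$ and $R_4$ each have size $CM$. The summand of $T_3$ with index $l$ has size
$$Cx_\sigma x_l\le C\big(x_l+x_{l_3}^2z_l^{1-\gamma}\big)\le CM\big(x_l/x_{l_2}+z_l^{-2b_0}\big).$$
These sizes sum to at most $CM$, and their square roots sum to at most $C\sqrt M$. So $T_3$ has size $CM$.

Finally, $\varepsilon k_l^{2b}<1$ for every $l<l_2$. The coefficients of the $E_l$ in $R_3$ thus have bounded sum, and the claim follows.

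*Concentration.* Each Poisson number exceeds $n/2$ with probability at most $e^{-n/12}\le\delta^2$. Apart from these two events, we may work with a Poisson process of intensity $(n/4)\nu$. Its restrictions to different cells are independent, and $\mathbb Ee^{N_I}\le C$.

We use the Mecke formula (Last and Penrose, 2017, Theorem 4.4). It states that the expected sum of a function over distinct $i$-tuples equals its integral against the $i$-fold intensity, with the $i$ integration points added to the process. This gives $\mathbb EZ_I=\Lambda_I$. Together with the inequality $(\sum_{\ne}h)^2\le N_I^i\sum_{\ne}h^2$, it also gives
$$\mathbb E\Big(\sum_{\ne}h_{I,i}\Big)^2\le C\,\mathbb E(N_I+i)^i\,\|h_{I,i}\|_2^2\le CM .$$
Since $k_0\asymp n$, it follows that $\mathbb EZ_I^2\le CM$.

Every $\psi_j$ is at most $(t/n)^{b_0/2}$, so $M\le n/t\le C\varepsilon^{-2/b_0}$. Truncation therefore changes the mean of $Z_I$ by at most
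$$\sqrt{CM\,\mathbb P(N_I>\varepsilon^{-1/4})}\le C\varepsilon^{-1/b_0}\exp(-\varepsilon^{-1/4}/2)\le C\varepsilon .$$
The truncated variables are bounded by $CM/\varepsilon$. By Bernstein's inequality, with probability at least $1-2\delta^2$, their average is within
$$C\Big(\sqrt{Mt/n}+\frac{Mt}{n\varepsilon}\Big)=2C\varepsilon$$
of its mean. This proves (10). ∎

### 6.4 Attainment of the Rates

By (6) and (10), $\underline D$ is honest. On $\mathcal P_\beta$, (3), (6) and (10) give $D-C\varepsilon\le\underline D\le D$ with probability at least $1-5\delta^2\ge1-\delta$. In the cases where we return $0$, $\varepsilon$ is bounded below and $0\le D\le C$, so the same conclusions hold.

For the upper endpoint, write $t=n^\vartheta$ with $0<\vartheta\le1$. Comparing exponents shows that, for $j=3,4$,
$$\psi_j\le\psi_2\iff b_0\{j-\vartheta+4(j-2)b\}\ge2b(1-\vartheta-4b).\tag{12}$$
This holds when $b=b_0$. Run the construction with $\beta=\beta_0$ and $L=L_0$, and set $\overline D=\underline D+C\varepsilon$. The result is an honest upper bound with the accuracy stated in Theorem 1.

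For Theorem 3, use the grid of values $b'=b_0+i/\log n\le1/4$, with $i=0,1,\dots$. Compute $\underline D$ for each $b'$ at level $\delta/(1+\log n)$, and take the maximum. It is honest by a union bound.

Given $\beta$, choose a grid point $b'\le\min(b,1/4)$ within $1/\log n$ of that minimum. The accuracy bound applies with exponent $b'$, with constants uniform in $b'$. A change of at most $1/\log n$ in $b$ changes each $\psi_j$ by a bounded factor. This proves Theorem 3. ∎

### 6.5 Optimality

We now return to the original values of $b_0$ and $b$. We use one testing fact. If $\mathbb Q_0(\mathcal E)\le2\delta$ and $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)<t/8$, then
$$\mathbb Q_1(\mathcal E)\le1/2.\tag{13}$$
Otherwise, data processing would give $\mathrm{KL}(\mathbb Q_1\|\mathbb Q_0)\ge\frac12\log\frac1{8\delta}\ge t/8$.

**The family.** Fix a smooth function $\omega$ supported inside $(0,1)^d$, with $|\omega|\le1$, $\int\omega=0$ and $\int\omega^3>0$. Divide $\mathcal X$ into $k$ equal cubes $I$, and let $\omega_I$ be the copy of $\omega$ rescaled to $I$, with the same height. For a constant $w$, put
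$$\Omega_\theta=\sum_I\theta_I\omega_I,\qquad p_\theta=1+(1+w)\Omega_\theta,\qquad q_\theta=1+w\,\Omega_\theta .$$
This pair belongs to $\mathcal P_0$ if $\max|\theta_I|\le ck^{-b_0}$, and to $\mathcal P_\beta$ if $\max|\theta_I|\le ck^{-b}$.

Its divergence is $k^{-1}\sum_IF(\theta_I)$ for a smooth function $F$. With $a_i=f^{(i)}(1)/i!$, expansion gives
$$F(x)=c_2x^2+c_3x^3+c_4x^4+O(|x|^5),$$
$$c_2=a_2\!\int\omega^2,\qquad c_3=(a_3-wa_2)\!\int\omega^3,\qquad c_4=(a_4-2wa_3+w^2a_2)\!\int\omega^4 .$$

**The rate $\psi_1$.** Take $k=1$ and a small constant $x_0>0$. On $[x_0/2,x_0]$ we have $F'\ge c$, and all the corresponding pairs lie in $\mathcal P_\beta$. Choose two parameters in this interval at distance $c'\sqrt{t/n}$. For small $c'$, the Kullback–Leibler divergence between the two sampling laws is less than $t/8$ in both directions. Honesty at one pair and (13) force an error of at least $c\psi_1$ at the other, with probability at least $1/2$. This applies to either endpoint.

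**The rates $\psi_j$, for $2\le j\le J$.** If $K_j\le n$, or if $n$ is bounded, then $\psi_j\le C\psi_1$ and there is nothing more to prove. Otherwise, take
$$k=\lceil K_j^{1/d}\rceil^d,\qquad\tau=\eta_0k^{-b_0},\qquad\rho=\eta_1k^{-b},$$
choosing first $\eta_0$ and then $\eta_1/\eta_0$ sufficiently small.

Under the *smooth prior*, the $\theta_I$ are independent and uniform on $\{-\rho,\rho\}$. Under the *rough prior*, they are independent with the following law.

- For $j=2$, $\theta_I=0$.
- For $j=3$, $\theta_I=\tau$ with probability $\rho^2/(\tau^2+\rho^2)$, and $\theta_I=-\rho^2/\tau$ otherwise. Choose $w$ so that $c_3<0$.
- For $j=4$, $\theta_I$ equals each of $\pm\tau$ with probability $\rho^2/(2\tau^2)$, and is $0$ otherwise. Choose $w=a_3/a_2$.

In the last case $c_3=0$ and $c_4<0$. Indeed, with $v=(f'')^{-1/3}$, differentiation gives
$$a_2a_4-a_3^2=-\frac{v''(1)}{16\,v(1)^7}<0 .$$

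The smooth prior is supported on $\mathcal P_\beta$, and the rough prior on $\mathcal P_0$. The two laws of $\theta_I$ agree in their first $j-1$ moments. Under either one,
$$|\mathbb E\theta_I^i|\le\rho^2\tau^{i-2}\qquad(i\ge2).\tag{14}$$

*Separation.* Let $D_0$ be the mean of $D_f$ under the rough prior. The expansion of $F$ gives the following comparison.

| $j$ | $D_0$ | $D_f$ under the smooth prior is at least |
|---|---|---|
| 2 | $0$ | $c_2\rho^2-C\rho^3$ |
| 3 | $c_2\rho^2+c_3\rho^2(\tau-\rho^2/\tau)+O(\rho^2\tau^2)$ | $c_2\rho^2-C\rho^3$ |
| 4 | $c_2\rho^2+c_4\rho^2\tau^2+O(\rho^2\tau^3)$ | $c_2\rho^2-C\rho^4$ |

Hence every pair drawn from the smooth prior has $D_f\ge D_0+2\Gamma$, where
$$\Gamma=c\rho^2\tau^{j-2}\asymp k^{-s_j}\asymp\psi_j .$$

Under the rough prior, $|F(\theta_I)|\le C\tau^2$ and $\operatorname{Var}F(\theta_I)\le C\rho^2\tau^2$. Since $\Gamma\le C\rho^2$, Bernstein's inequality shows that $D_f>D_0+\Gamma$ has prior probability at most $\exp\{-ck\Gamma^2/(\rho^2\tau^2)\}$. Because $K_j\ge n$,
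$$t=n^jK_j^{1-j-2s_j}\le K_j^{1-2s_j}\le Ck\Gamma^2 .$$
Also $\rho\tau\to0$ as $n\to\infty$, uniformly in $\delta$. The prior probability above is therefore at most $\delta$ for large $n$.

*Indistinguishability.* Let $\mathbb Q_1$ and $\mathbb Q_0$ be the laws of the data under the smooth and rough priors. Every cube has mass $1/k$ under every $p_\theta$ and $q_\theta$. The cube labels of the $2n$ observations thus have the same law under $\mathbb Q_0$ and $\mathbb Q_1$. Given the labels, different cubes are independent.

In a cube with $N$ observations, the likelihood relative to the uniform law is $\prod_{a=1}^N(1+v_a\theta_I)$, where $|v_a|\le1+|w|$. For small $\eta_0$, both mixture likelihoods are at least $2^{-N}$. Expanding the product and using moment matching and (14), we see that they differ by at most
$$2\rho^2\tau^{j-2}(2+|w|)^N\mathbf 1\{N\ge j\}.$$
In either direction, their $\chi^2$ divergence is thus at most $4\rho^4\tau^{2j-4}C^N\mathbf 1\{N\ge j\}$.

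Here $N\sim\mathrm{Bin}(2n,1/k)$ and $k\ge n$, so
$$\mathbb E\big[C^N\mathbf 1\{N\ge j\}\big]\le\mathbb E\Big[\binom NjC^N\Big]\le C'(n/k)^j .$$
Summing over the cubes, both Kullback–Leibler divergences between $\mathbb Q_0$ and $\mathbb Q_1$ are at most
$$Ck(n/k)^j\rho^4\tau^{2j-4}\le C\eta_1^4\,n^jk^{1-j-2s_j}\le C\eta_1^4\,t .\tag{15}$$
This is less than $t/8$ for small $\eta_1$.

*Conclusion.* Let $\underline D$ be any honest lower bound, and put $\mathcal E=\{\underline D>D_0+\Gamma\}$. Honesty and the separation step give $\mathbb Q_0(\mathcal E)\le2\delta$. By (13), $\mathbb Q_1(\mathcal E)\le1/2$. Some pair in the support of the smooth prior therefore satisfies
$$\mathbb P(D_f-\underline D\ge\Gamma)\ge1/2 .$$

For the upper endpoint, use the case $j=2$ with $b_0$ in place of $b$. The $\pm\rho$ prior is supported on $\mathcal P_0$, and on its support $D_f\ge c\rho^2$. An honest upper bound is thus less than $c\rho^2$ with mixture probability at most $\delta$. By (13) and (15), with the two laws exchanged, it is at least $c\rho^2$ with probability at least $1/2$ when $p=q=1$. This pair lies in every $\mathcal P_\beta$ and has divergence $0$. Theorem 1 is proved. ∎

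### 6.6 Proofs of the Corollaries

*Corollary 2.* Condition (12) for $j=3$ implies the same condition for $j=4$. It is most restrictive at $\vartheta=0$, where it reads
$$8b^2-(2-4b_0)b+3b_0\ge0 .$$
This holds for all $b>0$ exactly when $b_0\ge b_*$, which proves part 1.

Otherwise it fails precisely on the interval in part 2, and that interval lies inside $(b_0,1/4)$. There, at fixed $\delta$, $\psi_3$ exceeds both $\psi_1$ and $\psi_2$ by a power of $n$.

For part 3, let $b_0\to0$. The exponents of $\psi_4,\psi_3,\psi_2,\psi_1$ tend to
$$\frac{8b}{3+4b},\qquad\frac{3b}{1+2b},\qquad\frac{4b}{1+4b},\qquad\frac12,$$
and these are strictly increasing when $b<1/4$. ∎

*Corollary 4.* Negative entropy is $D_1$ with $q=1$. Mutual information is $D_1$ with $q$ equal to the product of the two marginals. This product satisfies the density assumptions with modified constants. Splitting the data into three parts, and pairing coordinates from two of them, gives independent samples from $p$ and $q$. The attainment results therefore apply.

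For optimality, take $w=0$, so that $q_\theta=1$. Then $c_3<0$, because $a_3=-1/6$. For mutual information, let $\omega$ be a product of two functions, one for each block, each with mean zero and positive third moment. Both marginals of $p_\theta$ are then uniform, and Section 6.5 applies unchanged. ∎

## 7 Numerical Illustration

The table evaluates the rates for true smoothness $\beta=d/8$ and fixed $\delta$. An entry $e$ stands for the rate $n^{-e}$. The entries come from the formulas above; no simulation was run.

| Assumed $\beta_0/d$ | Singh–Póczos bound using $\beta_0$ | Best upper endpoint | Best lower endpoint, $\alpha\le2$ | Best lower endpoint, $\alpha>2$ |
|---|---|---|---|---|
| 0.005 | 0.005 | 0.020 | 0.305 | 0.295 |
| 0.020 | 0.020 | 0.074 | 0.319 | 0.319 |
| 0.040 | 0.038 | 0.138 | 0.333 | 0.333 |
| 0.125 | 0.111 | 0.333 | 0.333 | 0.333 |

For comparison, the density ratio rate that limits a held-out variational bound has exponent $0.200$. In the third row, the lower endpoint already has the rate it would have if $\beta$ were known, while the upper endpoint remains far slower.

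## 8 Conclusion

For Hölder densities bounded above and away from zero, we determined how accurate each endpoint of a finite sample confidence interval for Rényi divergence can be when the smoothness is understated. The upper endpoint is governed by the assumed smoothness. The lower endpoint attains the rate of the true smoothness once $\beta_0\ge(7-4\sqrt3)d/2$, and its exact rate is also determined below this threshold. The constants are not optimized, and we leave open whether the iterated logarithm in Theorem 3 is necessary.

## References

Berrett, T. B. and Samworth, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* 51.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* 23.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *Ann. Statist.* 32.

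Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16.

Hansen, F. and Tomiyama, J. (2007). Differential analysis of matrix convex functions. *Linear Algebra Appl.* 420.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.* 24.

Kim, B. D., Varshney, L. R. and Alabi, D. (2026). Optimal guarantees for auditing Rényi differentially private machine learning. arXiv:2605.21938.

Krishnamurthy, A., Kandasamy, K., Póczos, B. and Wasserman, L. (2014). Nonparametric estimation of Rényi divergence and friends. *ICML*.

Kutta, T., Askin, Ö. and Dunsche, M. (2022). Lower bounds for Rényi differential privacy in a black-box setting. arXiv:2212.04739.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

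Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, H., Lafferty, J. and Wasserman, L. (2012). Exponential concentration for mutual information estimation with application to forests. *NIPS*.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.

Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* 56.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* 34.

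Singh, S. and Póczos, B. (2014a). Generalized exponential concentration inequality for Rényi divergence estimation. *ICML*. arXiv:1603.08589.

Singh, S. and Póczos, B. (2014b). Exponential concentration of a density functional estimator. *NIPS*. arXiv:1603.08584.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24.

Sreekumar, S. and Kato, K. (2025). Deviation inequalities for Rényi divergence estimators via variational expression. arXiv:2508.09382.
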